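\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Minimax-Optimal Learner Selection and Post-Selection Inference for the Average Treatment Effect with an Invalid Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrument that acts directly on the outcome can still identify the average treatment effect if it shifts the variance of the treatment. Efficient estimation then involves five nuisance functions, three of which are not regressions of observed variables. Sun, Cui and Tchetgen Tchetgen (2022) select learners for these functions by minimizing a pseudo-risk, and they bound the excess pseudo-risk of their selectors. We give a selector with a finite-sample bound on the mean squared error of the treatment effect itself. We prove a matching minimax lower bound for every combination of the five library sizes and the five approximation errors. The selector does not know these errors, and the outcome needs only a bounded conditional second moment. The rate has one term for each of four interacting pairs of nuisance functions. It has one further term, which can make uniformly consistent selection impossible even when some candidate is exactly unbiased. We obtain efficient post-selection inference, as well as confidence intervals that remain valid when some nuisance functions have no consistent learner. We also exhibit a library on which the new selector is efficient and neither pseudo-risk selector is $\sqrt n$-consistent.
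\end{abstract}

\noindent\textbf{Keywords:} Average treatment effect, Invalid instrument, Minimax rate, Model selection, Multiple robustness

\section{Introduction}

Instrumental variables are used to remove unmeasured confounding, and the usual analysis requires that the instrument affect the outcome only through the treatment. Many methods now relax this exclusion restriction; see \citet{kang} for a review. One approach uses the dependence of the treatment variance on the instrument \citep{lewbel,genius}. \citet{sun} developed it into a nonparametric identification formula for the average treatment effect (ATE). They derived the efficient influence function, which has five nuisance components, and showed that it is multiply robust.

An analyst typically has several learners for each component and must choose among them. Extending \citet{cui}, \citet{sun} choose the combination whose ATE estimate moves least when other learners are substituted. Their Theorem 3 states that this measure of movement, the pseudo-risk, is nearly as small for the selected learners as for the oracle that minimizes it. The theorem does not bound the error of the resulting estimate, and inference after selection is left open. For doubly robust functionals, \citet{cui} give bias rates for the oracle under two-sided pointwise bounds on the errors of all learners. Their inference requires every candidate estimator to be asymptotically linear.

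A second line of work asks how well black-box learners can be used. With one pilot estimate per nuisance function, the product bias of debiased machine learning \citep{dml} is unimprovable for several functionals \citep{bkw,jin}. With a class of candidates, the approximation error and the complexity of the class play different roles. \citet{gycf} and \citet{gu} exploit this to improve on the product bound, and \citet{hu} prove that the bound of \citet{gu} is sharp in the partially linear model. These results concern two nuisance functions, and the optimal estimator is tuned with knowledge of the approximation errors. \citet{hu} list as open problems the rate with more than two nuisance functions, adaptation to unknown errors, and heavy-tailed noise.

In this paper we replace Theorem 3 of \citet{sun} by a sharp bound on the actual risk, and thereby answer these three questions for the invalid instrument model with finite libraries. Theorem~\ref{thm:upper} bounds the mean squared error of a new selector, and Theorem~\ref{thm:lower} shows that no estimator does better by more than a constant factor. The rate is the sum of the two-nuisance rate of \citet{gu} and \citet{hu} over four pairs of nuisance functions, plus a term that comes from the shape of the heteroscedasticity condition. The bound also gives post-selection inference.

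Our construction uses several existing ideas. Forecasts chosen by a fixed point argument so that no test in a given family gains capital are the defensive forecasts of \citet{vovk} and \citet{chernov}. The resulting guarantee is a form of outcome indistinguishability \citep{dwork,farina}. We handle heavy tails with the transform of \citet{catoni}, and average influence functions sequentially as in \citet{luedtke}. The removal of first-order complexity terms through moment inequalities with a quadratic offset follows \citet{gycf} and \citet{gu}. What we add is a family of tests under which a single forecast learns all five nuisance functions, and also behaves as if it knew which of them are easy to learn.

Section~\ref{sec:prelim} sets out the model and Section~\ref{sec:mr} computes the bias of the estimating function. Section~\ref{sec:sml} contains the selector and the main results, and Section~\ref{sec:dis} discusses their limits. All proofs are in Appendix A.

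\section{Preliminaries}\label{sec:prelim}

We observe independent copies $O_1,\dots,O_n$ of $O=(Y,A,Z,X)$. Here $Y$ is the outcome, the treatment $A$ and the instrument $Z$ are binary, and $X$ collects the covariates. We usually suppress the argument $X$ of a nuisance function. Let
\[
\pi_0=P(Z=1\mid X),\qquad \mu_0(z)=P(A=1\mid Z=z,X).
\]
For a number $\pi$ and a pair $\mu=(\mu(0),\mu(1))$, write $\pi(1)=\pi$, $\pi(0)=1-\pi$, and
\[
V_z(\mu)=\mu(z)\{1-\mu(z)\},\qquad \Delta(\mu)=V_1(\mu)-V_0(\mu).
\]

The causal model of \citet{sun} has potential outcomes $Y(z,a)$ and an unmeasured confounder $U$ such that $Y(z,a)\ind A\mid Z=z,X,U$, $\;Y(z,a)\ind Z\mid X,U$, $\;Z\ind U\mid X$, and
\begin{equation}\label{eq:causal}
\begin{aligned}
E(Y\mid A,Z,X,U)&=\theta_1(X)Z+\beta_0(X)A+\xi_y(X,U),\\
E(A\mid Z,X,U)&=\theta_2(X)Z+\xi_a(X,U).
\end{aligned}
\end{equation}
They show that the ATE equals $\gamma=E\{\beta_0(X)\}$ and that, for some function $\rho_0$ of $X$,
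\begin{equation}\label{eq:id}
\Cov(A,Y\mid Z=z,X)=\beta_0V_z(\mu_0)+\rho_0,\qquad z=0,1.
\end{equation}
When $\Delta(\mu_0)\ne0$, these two equations determine $\beta_0$ and $\rho_0$. We take them as the definition of $\beta_0$ and $\rho_0$, so that $\gamma$ is a functional of the observed data law. Put $\tau_0(z)=E(Y-\beta_0A\mid Z=z,X)$ and $\eta_0=(\pi_0,\mu_0,\beta_0,\tau_0,\rho_0)$.

\begin{assumption}\label{as:law}
For a known $c\in(0,1/4]$ and known closed intervals $I_0,I_1\subseteq[0,1]$, almost surely
\[
c\le\pi_0\le1-c,\qquad \mu_0\in I_0\times I_1,\qquad |\Delta(\mu_0)|\ge c,\qquad E(Y^2\mid A,Z,X)\le1.
\]
\end{assumption}

Any known bound on the second moment reduces to $1$ by rescaling. One may always take $I_0=I_1=[0,1]$. We call the model \emph{separated} if $|\Delta|\ge c/4$ throughout $I_0\times I_1$. An example is one-sided noncompliance, as with eligibility for a 401(k) plan, where $I_0=\{0\}$ and $I_1=\{m:m(1-m)\ge c\}$. Unless stated otherwise, $C$ and the constants implicit in $\lesssim$ depend only on $c$.

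Let $\mathcal H=[c,1-c]\times[0,1]^2\times[-5/c,5/c]^4$ be the set of values allowed for $\eta=(\pi,\mu,\beta,\tau,\rho)$. Let $\kappa(x)=x/\max\{x^2,(c/4)^2\}$, which is bounded and Lipschitz, and equals $1/x$ when $|x|\ge c/4$. For $\eta\in\mathcal H$ define the following function of $(y,a,z)$:
\[
\varphi(\eta)=\beta+\frac{(2z-1)\,\kappa(\Delta(\mu))}{\pi(z)}\Big[\{a-\mu(z)\}\{y-\beta a-\tau(z)\}-\rho\Big].
\]
We write $\varphi(O;\eta)$ for its value at $(Y,A,Z)$, with $\eta$ evaluated at $X$ if it is a function. By Theorem 2 of \citet{sun}, $\varphi(O;\eta_0)-\gamma$ is the efficient influence function in the nonparametric model. We denote its variance by $\sigma^2$.

\section{Multiple robustness}\label{sec:mr}

Since $\varphi(\eta)$ is affine in $y$, its conditional mean can be computed from a law on eight points. Let $\mathcal F$ be the space of functions $f=f^{(0)}(a,z)+yf^{(1)}(a,z)$, with norm $|f|=\max_{a,z}\{|f^{(0)}|+|f^{(1)}|\}$. For vectors, $|\cdot|$ is the Euclidean norm. Let $\mathcal K$ be the set of laws $Q$ on $\{-1,1\}\times\{0,1\}^2$ such that
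\[
Q(Z=1)\in[c,1-c],\qquad Q(A=1\mid Z=z)\in I_z\quad(z=0,1).
\]
These constraints are linear inequalities in $Q$, so $\mathcal K$ is compact and convex. We write $Qf$ for the mean of $f$ under $Q$. Because $|E(Y\mid A,Z,X)|\le1$, for almost every $x$ there is $P_x\in\mathcal K$ with $P_xf=E\{f(Y,A,Z)\mid X=x\}$ for all $f\in\mathcal F$.

For $Q\in\mathcal K$ put $C_z=\Cov_Q(A,Y\mid Z=z)$, and define $\eta(Q)$ by
\begin{gather*}
\pi=Q(Z=1),\qquad \mu(z)=Q(A=1\mid Z=z),\qquad \beta=\kappa(\Delta(\mu))(C_1-C_0),\\
\tau(z)=E_Q(Y\mid Z=z)-\beta\mu(z),\qquad \rho=C_0-\beta V_0(\mu).
\end{gather*}
Since $|C_z|\le1/2$, we have $\eta(Q)\in\mathcal H$. Also $\eta(P_x)=\eta_0(x)$. The maps $Q\mapsto\eta(Q)$ and $\eta\mapsto\varphi(\eta)\in\mathcal F$ are bounded and Lipschitz, with constants depending only on $c$. We call $\eta$ \emph{regular} if $|\Delta(\mu)|\ge c/4$, and $Q$ regular if $\eta(Q)$ is.

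\begin{lemma}\label{lem:bias}
Let $Q\in\mathcal K$ and $\eta\in\mathcal H$ be regular. Put $\bar\eta=\eta(Q)$ and $d=\bar\eta-\eta$. Then
\[
Q\varphi(\eta)-\bar\beta=\sum_{z=0}^1\frac{d_\pi\{d_\rho+V_z(\mu)d_\beta\}+(2z-1)\bar\pi(z)\,d_\mu(z)\,[d_\tau(z)+\{1-\mu(z)\}d_\beta]}{\pi(z)\Delta(\mu)}.
\]
In particular $|Q\varphi(\eta)-\bar\beta|\lesssim\sum_{\{u,v\}\in\mathscr E}|d_u||d_v|$, where
\[
\mathscr E=\big\{\{\rho,\pi\},\{\pi,\beta\},\{\beta,\mu\},\{\mu,\tau\}\big\}.
\]
\end{lemma}

Call a subset of $\mathscr C=\{\pi,\mu,\beta,\tau,\rho\}$ a \emph{cover} if it meets every pair in $\mathscr E$. The estimating function is unbiased whenever the components in some cover are correct. The minimal covers are
\[
\{\pi,\mu\},\qquad\{\pi,\beta,\tau\},\qquad\{\mu,\beta,\rho\},\qquad\{\beta,\tau,\rho\}.
\]
The first three are those of \citet{sun}, and the last shows that their estimating function is quadruply robust. The pair $\{\pi,\beta\}$ is missing from the order of the bias displayed in their Section 4.3. Theorem~\ref{thm:lower} shows that it cannot be dropped.

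\section{Selection of nuisance learners}\label{sec:sml}

For each $u\in\mathscr C$ we have a library of $r_u\ge2$ candidate functions $u_1,\dots,u_{r_u}$, with repeats allowed. They are fitted on an independent training sample, on which we condition. An index $\alpha=(\alpha_u)_{u\in\mathscr C}$ gives a combination $\eta_\alpha$ and an estimate $\hat\gamma_\alpha=\Pn\varphi(O;\eta_\alpha)$, where $\Pn$ is the sample mean.

\begin{assumption}\label{as:lib}
For all $\alpha$ and $x$, the value $\eta_\alpha(x)$ lies in $\mathcal H$ and is regular.
\end{assumption}

We describe the libraries by
\begin{gather*}
e_u=\min_j\{E|u_j(X)-u_0(X)|^2\}^{1/2},\qquad s_u=\min\Big\{1,\sqrt{\frac{\log r_u}{n}}\Big\},\\
\omega=\min_jP\Big\{\max_z|\mu_j(z,X)-\mu_0(z,X)|>c/8\Big\}.
\end{gather*}
Thus $e_u$ is the error of the best candidate and $s_u$ measures the size of the library. The quantity $\omega$ is the smallest probability of a gross error in the treatment propensity. It vanishes if one candidate is within $c/8$ of $\mu_0$ in supremum norm, and it never exceeds $64e_\mu^2/c^2$.

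Assumption~\ref{as:lib} is a quantitative form of the boundedness conditions in Theorem 3 of \citet{sun}, and it can always be enforced. Clipping to $\mathcal H$ increases no error. Where $|\Delta(\mu_j)|<c/4$, the candidate already misses $\mu_0$ by more than $3c/8$ in one arm. Replacing its value there by $(0,1/2)$ therefore increases $e_\mu$ by at most a constant factor and does not increase $\omega$.

\subsection{The proposed selector}

We pass through the sample once. At step $t$ we use $O_1,\dots,O_{t-1}$ and $X_t$ to issue a forecast $Q_t\in\mathcal K$ of $P_t:=P_{X_t}$. The forecasts are chosen to agree with the truth, on average over $t$, on the following family of tests.

Fix an index $\alpha$ and a set $S\subseteq\mathscr C$. Given $x$ and $Q\in\mathcal K$, put $\tilde\eta=\eta(Q)$. Let $\eta$ be the \emph{hybrid} that takes the components in $S$ from $\eta_\alpha(x)$ and the others from $\tilde\eta$. Put $D=\tilde\eta-\eta$ and $g(x)=\sgn(x)(|x|-c/8)_+$. Define
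\begin{align*}
f^{1}&=D_\pi z, & f^{5}&=D_\tau(z)\{y-\beta a-\tau(z)\},\\
f^{2}&=D_\mu(z)\{a-\tilde\mu(z)\}, & f^{6}&=D_\rho\big[\{a-\mu(z)\}\{y-\beta a-\tau(z)\}-\rho\big],\\
f^{3}&=g(D_\mu(z))\{a-\tilde\mu(z)\}, & f^{7}&=\varphi(\tilde\eta)-\varphi(\eta).\\
f^{4}&=D_\beta\,\varphi(\eta),
\end{align*}
A \emph{test} is one of the maps $(x,Q)\mapsto\pm f^k\in\mathcal F$. It is bounded, and continuous in $Q$. Counting repeats, there are $N=2\cdot7\cdot2^5\prod_ur_u$ tests. The first six types make the forecast accurate. The seventh makes the ATE estimate insensitive to replacing forecast components by nearby candidates.

Let $\Lambda=\{2^{-1},\dots,2^{-n}\}$ and $\psi(x)=\sgn(x)\log(1+|x|+x^2/2)$.

\medskip
\noindent\textit{Procedure 1.} Give each test $f$ and each $\lambda\in\Lambda$ the weight $W_0(f,\lambda)=\lambda/N$. For $t=1,\dots,n$:

\noindent(i) With sums running over all $(f,\lambda)$, form
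\[
G_t(Q)=\frac{\sum W_{t-1}(f,\lambda)\,\lambda\exp\{-2\lambda^2|f(X_t,Q)|^2\}\,f(X_t,Q)}{\sum W_{t-1}(f,\lambda)}\in\mathcal F.
\]
Let $Q_t$ be the first point of a fixed dense sequence in $\mathcal K$ that satisfies
\begin{equation}\label{eq:vi}
\max_{Q'\in\mathcal K}(Q'-Q_t)G_t(Q_t)\le1/n.
\end{equation}
(ii) Put $\tilde\eta_t=\eta(Q_t)$ and $f_t=f(X_t,Q_t)$, and update
\[
W_t(f,\lambda)=W_{t-1}(f,\lambda)\exp\Big[\psi\big(\lambda\{f_t(Y_t,A_t,Z_t)-Q_tf_t\}\big)-2\lambda^2|f_t|^2\Big].
\]

\medskip
We average the estimating function along the forecasts and select the learners whose estimate is closest to this average:
\[
\tilde\gamma=\frac1n\sum_{t=1}^n\varphi(O_t;\tilde\eta_t),\qquad \hat\alpha\in\argmin_\alpha|\hat\gamma_\alpha-\tilde\gamma|.
\]
The selected estimator $\hat\gamma_{\hat\alpha}$ has the same form as those of \citet{sun} on one validation sample. Only the selection criterion differs.

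\subsection{Risk bound}

For a sequence $(x_t)$, write $\langle x\rangle=n^{-1}\sum_tx_t$ and $\|x\|_n=\langle|x|^2\rangle^{1/2}$. The forecasts have the following property.

\begin{lemma}\label{lem:tests}
Under Assumptions~\ref{as:law} and~\ref{as:lib}, Procedure 1 is well defined. There is a random variable $\Gamma\ge0$ with $E\Gamma^2\le6/n^2$ such that, simultaneously for all $\lambda\in\Lambda$ and all tests $f$,
\[
|\langle(Q_t-P_t)f_t\rangle|\le4\lambda\|f_t\|_n^2+C_\lambda\Big(\sum_{u\in S}s_u^2+\Gamma\Big).
\]
Here $S$ is the set that defines $f$, and $C_\lambda$ depends only on $\lambda$ and $c$.
\end{lemma}

The bound for a test involves only the libraries that the test uses. This is what makes the next result sharp when the libraries have unequal sizes. Define
\begin{equation}\label{eq:rate}
T_{uv}=e_ue_v+\min\{s_u^2+e_us_v,\;s_v^2+e_vs_u\},\qquad R=\sum_{\{u,v\}\in\mathscr E}T_{uv}+\Omega,
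\end{equation}
where $\Omega=0$ if the model is separated and $\Omega=\omega+s_\mu^2$ otherwise. Let $\nu=\max_u(e_u+s_u)$.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:law} and~\ref{as:lib}, for every $n\ge1$, both $\hat\gamma=\hat\gamma_{\hat\alpha}$ and $\hat\gamma=\tilde\gamma$ satisfy
\[
E\{\hat\gamma-\Pn\varphi(O;\eta_0)\}^2\le C\Big(R^2+\frac{\nu^2}{n}\Big).
\]
Consequently,
\[
\{E(\hat\gamma-\gamma)^2\}^{1/2}\le\frac{\sigma}{\sqrt n}+C\Big(R+\frac{\nu}{\sqrt n}\Big)\lesssim\frac1{\sqrt n}+R.
\]
\end{theorem}

If each library has at most $r$ members, then
\[
R\lesssim e_\pi(e_\beta+e_\rho)+e_\mu(e_\beta+e_\tau)+\omega+\frac{\log r}{n}.
\]
The first two terms are the bias bound of an oracle that knows the best learners. There is no term of the form $e_u\sqrt{(\log r)/n}$. Such terms would appear in the usual product bound even if every component could be learned at the regression rate $e_u+s_u$. The bound is also multiply robust in the library sizes. For example, if $e_\pi=e_\mu=0$, then $R\lesssim\log(r_\pi r_\mu)/n$, however large or inaccurate the other three libraries are.

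\subsection{Minimax lower bound}

\begin{theorem}\label{thm:lower}
Let $c\le1/20$. Take either $I_0=I_1=[0,1]$, or the separated model with $I_0=[0.2,0.3]$ and $I_1=[0.45,0.55]$. Fix $n\ge1$, sizes $r_u\ge2$, and numbers $\bar e_u\in[0,1]$ and $\bar\omega\in[0,\bar e_\mu^2]$. Let $\bar R$ be \eqref{eq:rate} evaluated at $\bar e_u$ and $\bar\omega$. There are libraries of these sizes, satisfying Assumption~\ref{as:lib}, for which
\[
\inf_{\hat\gamma}\,\sup_P\,E_P(\hat\gamma-\gamma)^2\gtrsim\frac1n+\bar R^2.
\]
The infimum is over all estimators, which may use $\bar e_u$ and $\bar\omega$. The supremum is over laws that satisfy Assumption~\ref{as:law}, $\omega\le\bar\omega$ and $e_u\le\bar e_u$ for all $u$. It may be restricted to laws generated by the causal model \eqref{eq:causal} with $X$ uniform on $[0,1]$ and $Y\in\{-1,1\}$.
\end{theorem}

Thus $n^{-1/2}+R$ is the minimax rate, and one selector attains it for all values of the errors.

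The term $\omega$ shows that part of the multiple robustness is lost under selection. Take $I_0=I_1=[0,1]$ and two candidates per component, with $e_\pi=e_\beta=e_\tau=e_\rho=0$ and no restriction on $e_\mu$ or $\omega$. Some $\hat\gamma_\alpha$ is then exactly unbiased, yet no estimator is uniformly consistent. The reason is that $\{\mu:|\Delta(\mu)|\ge c\}$ is not convex. A propensity that oscillates between two parts of this set looks like one with $\Delta=0$, and then \eqref{eq:id} cannot distinguish the candidates for $\beta_0$. In a separated model this cannot happen, and selection keeps all four forms of robustness.

\subsection{Post-selection inference}

\begin{corollary}\label{cor:inf}
Suppose Assumptions~\ref{as:law} and~\ref{as:lib} hold with $c$ fixed.

(i) Fix a law with $\sigma>0$. Split a sample into a fixed number $K$ of folds of size $n$, and apply the selector in each fold with libraries trained on the other folds. Suppose that $R=o_p(n^{-1/2})$ and $\nu=o_p(1)$ in each fold. Then the mean $\hat\gamma$ of the $K$ selected estimates satisfies $\sqrt{Kn}\,(\hat\gamma-\gamma)\to N(0,\sigma^2)$ in distribution. The pooled sample variance of the values $\varphi(O_t;\tilde\eta_t)$ is consistent for $\sigma^2$.

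(ii) Let the law and the libraries vary with $n$, with $EY^4$ bounded and $\Var(Y\mid A,Z,X)$ bounded away from zero. Compute $\tilde\gamma$ separately on $J$ disjoint blocks of size $\lfloor n/J\rfloor$. Let $\bar\gamma$ and $\hat\varsigma$ be the mean and the sample standard deviation of the $J$ estimates. If $J\to\infty$ and $JR=o(n^{-1/2})$, then $\sqrt J(\bar\gamma-\gamma)/\hat\varsigma\to N(0,1)$ in distribution, and $\hat\varsigma/\sqrt J=O_p(n^{-1/2})$.
\end{corollary}

In part (i) only the best candidates need be consistent, and selection costs no efficiency. Part (ii) uses a block $t$-statistic in the manner of \citet{im}, and $J$ may grow arbitrarily slowly. It allows some libraries to contain no consistent learner. For doubly robust functionals, inference of this kind is available through calibration \citep{vdl}, under further conditions on the fitted functions.

\subsection{Comparison with existing selectors}

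The criteria of \citet{sun} start from $\alpha$ and vary the learners within one of the groups $\{\beta,\tau,\rho\}$, $\{\mu,\rho\}$ and $\{\pi,\tau\}$. Their minimax pseudo-risk is the largest squared change in $\hat\gamma_\alpha$ obtained in this way. Their mixed minimax pseudo-risk is the sum, over the three groups, of the squared range of the estimates. Neither criterion satisfies the bound of Theorem~\ref{thm:upper}.

\begin{proposition}\label{prop:pseudo}
Let $c\le1/20$ and $I_0=I_1=[0,1]$, and let $n^{1/2}\varepsilon_n\to\infty$ and $n^{1/4}\varepsilon_n\to0$. There are a fixed law and libraries with $r_u=2$, satisfying Assumptions~\ref{as:law} and~\ref{as:lib}, with the following properties. Both pseudo-risk selectors return $\gamma+16\varepsilon_n\{1+o_p(1)\}$, and so do the oracles that minimize the population pseudo-risks. In contrast, $\sqrt n(\hat\gamma_{\hat\alpha}-\gamma)\to N(0,\sigma^2)$ in distribution.
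\end{proposition}

Since the oracles themselves fail in this example, no sharper bound on the excess pseudo-risk could give Theorem~\ref{thm:upper}.

\section{Discussion}\label{sec:dis}

The results have three limits. First, the lower bound concerns the worst libraries of given sizes, and libraries with linear or other structure may allow faster rates. Second, $c$ is known and fixed, so weak identification is not covered. Third, we have not optimized the constants or studied the selector numerically. The left side of \eqref{eq:vi} is Lipschitz in $Q_t$, so a search over a net of mesh of order $1/n$ in $\mathcal K$ finds a solution. As $\mathcal K$ has dimension at most seven, the number of operations is polynomial in $n$ and $\prod_ur_u$, but routine use would need a better solver.

\appendix
\section*{Appendix A. Proofs}
\renewcommand{\theequation}{A\arabic{equation}}
\setcounter{equation}{0}

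\subsection*{Proof of Lemma~\ref{lem:bias}}

Let $\xi=Y-\bar\beta A-\bar\tau(Z)$. By definition $E_Q(\xi\mid Z=z)=0$. Hence $E_Q(A\xi\mid Z=z)=C_z-\bar\beta V_z(\bar\mu)$, which equals $\bar\rho$ for both values of $z$ because $Q$ is regular. We have $Y-\beta A-\tau(Z)=\xi+d_\beta A+d_\tau(Z)$ and
\[
E_Q[\{A-\mu(z)\}A\mid Z=z]=\bar\mu(z)\{1-\mu(z)\}=V_z(\mu)+d_\mu(z)\{1-\mu(z)\}.
\]
Therefore
\begin{equation}\label{eq:m1}
E_Q\{Y-\beta A-\tau(z)\mid Z=z\}=d_\tau(z)+\bar\mu(z)d_\beta
\end{equation}
and
\begin{multline}\label{eq:m2}
E_Q[\{A-\mu(z)\}\{Y-\beta A-\tau(z)\}-\rho\mid Z=z]\\
=d_\rho+V_z(\mu)d_\beta+d_\mu(z)[d_\tau(z)+\{1-\mu(z)\}d_\beta].
\end{multline}
To obtain $Q\varphi(\eta)-\beta$, multiply \eqref{eq:m2} by $(2z-1)\bar\pi(z)/\{\pi(z)\Delta(\mu)\}$ and sum over $z$. Since $(2z-1)\bar\pi(z)/\pi(z)=2z-1+d_\pi/\pi(z)$, the first two terms on the right of \eqref{eq:m2} contribute
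\[
d_\beta+\sum_z\frac{d_\pi\{d_\rho+V_z(\mu)d_\beta\}}{\pi(z)\Delta(\mu)}.
\]
Subtracting $d_\beta$ gives the formula. \qed

\subsection*{Proof of Lemma~\ref{lem:tests}}

\textit{Existence.} Identify laws and functions on the eight points with vectors in $\mathbb R^8$. The map that sends $Q$ to the Euclidean projection of $Q+G_t(Q)$ onto $\mathcal K$ is continuous, so it has a fixed point by Brouwer's theorem. At that point $(Q'-Q)G_t(Q)\le0$ for all $Q'\in\mathcal K$. By continuity, \eqref{eq:vi} holds on a neighbourhood of it in $\mathcal K$. Thus $Q_t$ exists and is measurable with respect to $\mathcal G_t=\sigma(O_1,\dots,O_{t-1},X_t)$.

\medskip\noindent\textit{Two exponential bounds.} Fix $(f,\lambda)$ and put
\[
x_t=\lambda\{f_t(Y_t,A_t,Z_t)-Q_tf_t\},\qquad m_t=(P_t-Q_t)f_t,\qquad v_t=2\lambda^2|f_t|^2.
\]
Assumption~\ref{as:law} gives $E\{f_t(Y_t,A_t,Z_t)^2\mid\mathcal G_t\}\le|f_t|^2$, and $|Q_tf_t|\le|f_t|$. Hence $E(x_t\mid\mathcal G_t)=\lambda m_t$ and $E(x_t^2\mid\mathcal G_t)\le2v_t$. Since $(1+x+x^2/2)(1-x+x^2/2)\ge1$, we have $\exp\{\pm\psi(x)\}\le1\pm x+x^2/2$ for all real $x$. Thus
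\begin{equation}\label{eq:mgf}
E[\exp\{\pm\psi(x_t)\}\mid\mathcal G_t]\le1\pm\lambda m_t+v_t.
\end{equation}
The upper sign and the inequality $(1+v)\exp(-v)\le1$ give
\[
E(W_t\mid\mathcal G_t)\le W_{t-1}\{1+\lambda\exp(-v_t)m_t\}.
\]
Sum over $(f,\lambda)$ and apply \eqref{eq:vi} with $Q'=P_t$:
\[
E\Big(\sum W_t\,\Big|\,\mathcal G_t\Big)\le\{1+(P_t-Q_t)G_t(Q_t)\}\sum W_{t-1}\le\Big(1+\frac1n\Big)\sum W_{t-1}.
\]
As $\sum W_0\le1$, we get $E\sum W_n\le3$. Next let
\[
W_n'=W_0\exp\sum_t\{\lambda m_t-\psi(x_t)-v_t\}.
\]
The lower sign in \eqref{eq:mgf} and the inequality $1+x\le\exp(x)$ give $E\sum W_n'\le1$. Therefore $\Xi=\sum(W_nW_n')^{1/2}$ has $E\Xi\le2$.

\medskip\noindent\textit{Conclusion.} For each $(f,\lambda)$,
\[
(W_nW_n')^{1/2}=\frac\lambda N\exp\Big\{\frac{\lambda n}2\big(\langle m_t\rangle-4\lambda\|f_t\|_n^2\big)\Big\}.
\]
A test with set $S$ depends on $\alpha$ only through $(\alpha_u)_{u\in S}$. Its term therefore occurs at least $\prod_{u\notin S}r_u$ times in $\Xi$. It follows that
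\[
\langle m_t\rangle\le4\lambda\|f_t\|_n^2+\frac2{\lambda n}\Big\{\sum_{u\in S}\log r_u+\log\frac{448}\lambda+\log\Xi\Big\}.
\]
The same holds for the test $-f$. Take $\Gamma=\{1+\log(1+\Xi)\}/n$. Since $\log^2(1+x)\le x$ for $x\ge0$, we have $E\Gamma^2\le6/n^2$. This proves the lemma when $\log r_u\le n$ for all $u\in S$. Otherwise $s_u=1$ for some $u\in S$, and the claim holds because the tests are bounded. \qed

\subsection*{Proof of Theorem~\ref{thm:upper}}

Let $\eta^*=\eta_{\alpha^*}$ attain all five minima $e_u$, and let $\mu^\dagger$ attain $\omega$. At step $t$ all functions are evaluated at $X_t$, and we often omit $t$. Put
\[
H_u=u_0-u^*,\qquad\epsilon_u=\|H_u\|_n,\qquad\delta_u=\epsilon_u+s_u.
\]
Let $\hat\omega$ be the fraction of steps at which $\max_z|\mu^\dagger(z)-\mu_0(z)|>c/8$. Define $\hat T_{uv}$ and $\hat\Omega$ as in \eqref{eq:rate}, with $\epsilon_u$ and $\hat\omega$ in place of $e_u$ and $\omega$. Define $h>0$ by
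\[
h^2=4\sum_{\{u,v\}\in\mathscr E}\hat T_{uv}+\hat\Omega+\Gamma.
\]
Steps 1--5 below are pathwise. Lemma~\ref{lem:tests} holds for all tests at once, so we may use tests whose set $S$ depends on the sample. All tests use $\alpha^*$ unless stated otherwise.

\subsubsection*{Step 1: The components that are easy to learn form a cover}

Let $S_0=\{u:\delta_u\le h\}$. For $\{u,v\}\in\mathscr E$,
\[
\hat T_{uv}=\min\{s_u^2+\epsilon_u\delta_v,\;s_v^2+\epsilon_v\delta_u\}.
\]
One of $s_u$ and $\epsilon_u$ is at least $\delta_u/2$, so the first entry is at least $\min(\delta_u,\delta_v)^2/4$. By symmetry so is the second. Hence $\min(\delta_u,\delta_v)\le h$, and $S_0$ is a cover.

If the first entry is the smaller, then $\epsilon_u\delta_v\le\hat T_{uv}$. Otherwise $s_v^2\le\hat T_{uv}$, and $\epsilon_u\delta_v=\epsilon_u\epsilon_v+\epsilon_us_v\le\hat T_{uv}+\epsilon_u\hat T_{uv}^{1/2}$. In both cases,
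\begin{equation}\label{eq:edge}
\epsilon_u\delta_v\le h^2\qquad\text{whenever }u\in S_0\text{ and }\{u,v\}\in\mathscr E.
\end{equation}

\subsubsection*{Step 2: The two propensities}

Each of $f^1,\dots,f^6$ has a leading factor $L$, namely $D_\pi$, $D_\mu$, $g(D_\mu)$, $D_\beta$, $D_\tau$ or $D_\rho$, where $g$ acts coordinatewise. There is $C_1\ge1$, depending only on $c$, such that $|f|\le C_1|L|$ in each case. Fix $\lambda$ to be the largest power of $1/2$ with $4\lambda C_1^2\le c/2$. If $\lambda\notin\Lambda$, then $n\lesssim1$. In that case the theorem is trivial, because the estimators have bounded second moments and $R\ge(\log2)/n$. So assume $\lambda\in\Lambda$.

Suppose that a test of one of these six types satisfies, for all $t$,
\begin{equation}\label{eq:drift}
(Q_t-P_t)f_t\ge c|L_t|^2-C|L_t|w_t
\end{equation}
with $w_t\ge0$. Lemma~\ref{lem:tests} and the Cauchy--Schwarz inequality give
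\[
\frac c2\|L\|_n^2\le C\|L\|_n\|w\|_n+C_\lambda\Big(\sum_{u\in S}s_u^2+h^2\Big),
\]
and hence
\begin{equation}\label{eq:acc}
\|L\|_n\lesssim\|w\|_n+\sum_{u\in S}s_u+h.
\end{equation}

For $f^1$ with $S=\{\pi\}$ and $f^2$ with $S=\{\mu\}$,
\[
(Q_t-P_t)f^1=D_\pi(D_\pi-H_\pi),\qquad(Q_t-P_t)f^2=\sum_z\pi_0(z)D_\mu(z)\{D_\mu(z)-H_\mu(z)\}.
\]
So \eqref{eq:drift} holds with $w=|H_\pi|$ and $w=|H_\mu|$ respectively, and
\begin{equation}\label{eq:pm}
\|\tilde\pi-\pi^*\|_n\lesssim\delta_\pi+h,\qquad\|\tilde\mu-\mu^*\|_n\lesssim\delta_\mu+h.
\end{equation}

\subsubsection*{Step 3: Irregular forecasts are rare}

Let $\chi_t$ be the indicator that $Q_t$ is not regular. We claim that
\begin{equation}\label{eq:chi}
\langle\chi\rangle=\|\chi\|_n^2\lesssim h^2.
\end{equation}
In a separated model $\chi_t=0$. Otherwise $h^2\ge\hat\omega+s_\mu^2$. Use $f^3$ with $S=\{\mu\}$ and the candidate $\mu^\dagger$, and put $D=\tilde\mu-\mu^\dagger$ and $H=\mu_0-\mu^\dagger$. For real $x$ and $x'$ we have $g(x)x=|g(x)|(|g(x)|+c/8)$ and $|x'|\le|g(x')|+c/8$. Thus $g(x)(x-x')\ge g(x)^2-|g(x)||g(x')|$, and
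\[
(Q_t-P_t)f^3=\sum_z\pi_0(z)g(D(z))\{D(z)-H(z)\}\ge c|g(D)|^2-|g(D)||g(H)|.
\]
Since $\|g(H)\|_n^2\le2\hat\omega$, \eqref{eq:acc} gives $\|g(D)\|_n\lesssim h$. The map $m\mapsto m(1-m)$ is $1$-Lipschitz on $[0,1]$. Hence $\chi_t=1$ implies
\[
\frac{3c}4\le|\Delta(\tilde\mu)-\Delta(\mu_0)|\le\sum_z\{|D(z)|+|H(z)|\}\le\frac c2+\sum_z\{|g(D(z))|+|g(H(z))|\}.
\]
So $\chi_t\lesssim|g(D)|+|g(H)|$, which proves \eqref{eq:chi}.

\subsubsection*{Step 4: The other three components}

Let $\tau'=\tau^*$ if $\tau\in S_0$ and $\tau'=\tilde\tau$ otherwise. Define $\rho'$ in the same way. Put
\[
\zeta_t=|\tilde\pi-\pi_0||\rho'-\rho_0|+|\tilde\mu-\mu_0||\tau'-\tau_0|+\chi_t.
\]
If $\rho\in S_0$, then $\|\rho'-\rho_0\|_n\le h$. If not, then $\pi\in S_0$ because $S_0$ is a cover, and $\|\tilde\pi-\pi_0\|_n\lesssim h$ by \eqref{eq:pm}. The same alternative holds for $\tau$ and $\mu$. All factors are bounded, so together with \eqref{eq:chi} this gives $\|\zeta\|_n\lesssim h$.

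We verify \eqref{eq:drift} for three more tests, each time with $w_t\ge\zeta_t$. When $\chi_t=1$, the inequality holds for large enough $C$, because $L_t$ is bounded, $|f_t|\le C_1|L_t|$ and $w_t\ge1$. So we need only consider regular $Q_t$.

First use $f^4$ with $S=\{\beta\}\cup(S_0\cap\{\tau,\rho\})$. The hybrid is $\eta=(\tilde\pi,\tilde\mu,\beta^*,\tau',\rho')$. Lemma~\ref{lem:bias} gives $Q_t\varphi(\eta)=\tilde\beta$ and $|P_t\varphi(\eta)-\beta_0|\lesssim|H_\beta|+\zeta$. Since $\tilde\beta-\beta_0=D_\beta-H_\beta$, \eqref{eq:drift} holds with $w=|H_\beta|+\zeta$. Members of $S_0$ have $s_u\le h$, so
\begin{equation}\label{eq:b}
\|\tilde\beta-\beta^*\|_n\lesssim\delta_\beta+h.
\end{equation}

Next use $f^5$ with $S=\{\beta,\tau\}$. By \eqref{eq:m1},
\[
(Q_t-P_t)f^5=\sum_zD_\tau(z)\big[\tilde\pi(z)\{D_\tau(z)+\tilde\mu(z)D_\beta\}-\pi_0(z)\{H_\tau(z)+\mu_0(z)H_\beta\}\big].
\]
As $\tilde\pi(z)\ge c$, \eqref{eq:drift} holds with $w=|D_\beta|+|H_\beta|+|H_\tau|+\zeta$.

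Finally use $f^6$ with $S=\{\beta,\rho\}\cup(S_0\cap\{\tau\})$. The hybrid is $(\tilde\pi,\tilde\mu,\beta^*,\tau',\rho^*)$. By \eqref{eq:m2},
\[
Q_tf^6=D_\rho\Big\{D_\rho+D_\beta\sum_z\tilde\pi(z)V_z(\tilde\mu)\Big\},\qquad|P_tf^6|\lesssim|D_\rho|(|H_\rho|+|H_\beta|+\zeta).
\]
So \eqref{eq:drift} holds with $w=|D_\beta|+|H_\beta|+|H_\rho|+\zeta$. Now \eqref{eq:acc} and \eqref{eq:b} give
\begin{equation}\label{eq:tr}
\|\tilde\tau-\tau^*\|_n\lesssim\delta_\tau+\delta_\beta+h,\qquad\|\tilde\rho-\rho^*\|_n\lesssim\delta_\rho+\delta_\beta+h.
\end{equation}

\subsubsection*{Step 5: The average bias}

Let $b_t=P_t\varphi(\tilde\eta_t)-\beta_0(X_t)$. We show that
\begin{equation}\label{eq:avgbias}
|\langle b\rangle|\lesssim h^2.
\end{equation}
Take $S=S_0$ if $\beta\in S_0$, and $S=\{\pi,\mu\}$ otherwise. In both cases $S$ is a cover contained in $S_0$, and it contains $\tau$ or $\rho$ only if $\beta\in S_0$. Let $\eta_t$ be the corresponding hybrid. By \eqref{eq:pm}, \eqref{eq:b} and \eqref{eq:tr}, $\|\tilde\eta-\eta\|_n\lesssim h$. With $f^7=\varphi(\tilde\eta)-\varphi(\eta)$,
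\[
b_t=(P_t-Q_t)f^7+Q_tf^7+\{P_t\varphi(\eta_t)-\beta_0(X_t)\}.
\]
Since $\|f^7\|_n\lesssim h$ and $S\subseteq S_0$, Lemma~\ref{lem:tests} shows that the first term has average $O(h^2)$. The other two terms are bounded, so by \eqref{eq:chi} the irregular steps contribute $O(h^2)$ to their averages.

At a regular step, $\eta_t$ is also regular. Lemma~\ref{lem:bias} gives $Q_t\varphi(\tilde\eta_t)=\tilde\beta_t$ and hence $|Q_tf^7|\lesssim|\tilde\eta_t-\eta_t|^2$. So the second term has average $O(h^2)$.

By Lemma~\ref{lem:bias} and the Cauchy--Schwarz inequality, the regular steps contribute at most
\[
C\sum_{\{u,v\}\in\mathscr E}\|u-u_0\|_n\|v-v_0\|_n
\]
in absolute value to the average of the third term, where $u$ and $v$ denote components of the hybrid. Label each pair so that $u\in S$. Then $\|u-u_0\|_n=\epsilon_u\le h$. If $v\in\{\pi,\mu,\beta\}$, then $\|v-v_0\|_n\lesssim\delta_v+h$, and the product is $O(h^2)$ by \eqref{eq:edge}. If $v\in\{\tau,\rho\}$, then $\|v-v_0\|_n\lesssim\delta_v+\delta_\beta+h$. In that case $u\in\{\pi,\mu\}$, so $\{u,\beta\}\in\mathscr E$ as well, and \eqref{eq:edge} bounds both $\epsilon_u\delta_v$ and $\epsilon_u\delta_\beta$. This proves \eqref{eq:avgbias}.

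\subsubsection*{Step 6: Expectations}

We have $E\epsilon_u^2=e_u^2$ and $E\hat\omega^2\le\omega^2+\omega/n$. By independence and boundedness,
\[
E(\epsilon_u^2\epsilon_v^2)\le e_u^2e_v^2+n^{-1}E(|H_u|^2|H_v|^2)\le e_u^2e_v^2+Ce_ue_v/n.
\]
Bound the minimum in $\hat T_{uv}$ by the entry that attains the minimum in $T_{uv}$. Since $R\ge(\log2)/n$, we obtain
\begin{equation}\label{eq:h4}
Eh^4\lesssim R^2.
\end{equation}
Also $R\lesssim\nu^2$, because $\omega\lesssim e_\mu^2$. By \eqref{eq:pm}, \eqref{eq:b} and \eqref{eq:tr}, the differences $k_t=\varphi(O_t;\tilde\eta_t)-\varphi(O_t;\eta_0)$ therefore satisfy
\begin{equation}\label{eq:l2}
E\|k\|_n^2\lesssim E\|\tilde\eta-\eta_0\|_n^2\lesssim\nu^2+Eh^2\lesssim\nu^2.
\end{equation}
Now $\tilde\gamma-\Pn\varphi(O;\eta_0)=\langle b\rangle+\langle k-b\rangle$, and $E(k_t\mid\mathcal G_t)=b_t$. The variables $k_t-b_t$ are martingale differences, so $E\langle k-b\rangle^2\lesssim\nu^2/n$. With \eqref{eq:avgbias} and \eqref{eq:h4}, this proves the first claim for $\tilde\gamma$.

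The difference $\hat\gamma_{\alpha^*}-\Pn\varphi(O;\eta_0)$ has mean $O(\sum_{\mathscr E}e_ue_v)=O(R)$ by Lemma~\ref{lem:bias}, and variance $O(\nu^2/n)$. Since $|\hat\gamma_{\hat\alpha}-\tilde\gamma|\le|\hat\gamma_{\alpha^*}-\tilde\gamma|$,
\[
|\hat\gamma_{\hat\alpha}-\Pn\varphi(O;\eta_0)|\le|\hat\gamma_{\alpha^*}-\Pn\varphi(O;\eta_0)|+2|\tilde\gamma-\Pn\varphi(O;\eta_0)|.
\]
This proves the first claim for $\hat\gamma_{\hat\alpha}$. The second claim follows from Minkowski's inequality and $\sigma+\nu\lesssim1$. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

We give a finite list of testing problems, each with its own libraries. The quantity $n^{-1/2}+\bar R$ is at most a constant times the largest gap in $\gamma$ on the list, so the libraries of that problem prove the theorem. Libraries are padded with repeats to reach the required sizes. Throughout, $X$ is uniform on $[0,1]$, and $c_0\le c/8$ is a sufficiently small positive constant depending only on $c$.

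\subsubsection*{Laws and mixtures}

For a nuisance value $\eta$, define on $\{-1,1\}\times\{0,1\}^2$
\[
Q^\eta(y,a,z)=\frac{\pi(z)}2\Big[\mu(z)^a\{1-\mu(z)\}^{1-a}\{1+y(\beta a+\tau(z))\}+y(2a-1)\rho\Big].
\]
This is a probability law when $\mu\in[1/8,7/8]^2$ and $\beta,\tau,\rho$ are small. Under it,
\begin{equation}\label{eq:mom}
E(Y\mid Z=z)=\beta\mu(z)+\tau(z),\qquad E(AY\mid Z=z)=\rho+\{\beta+\tau(z)\}\mu(z).
\end{equation}
Thus $\eta(Q^\eta)=\eta$ for regular $\eta$. Conversely, a regular $Q$ equals $Q^{\eta(Q)}$, because these moments and the law of $(A,Z)$ determine it. Let $\eta^\circ$ have $\pi=1/2$, $\mu=(1/4,1/2)$ and $\beta=\tau=\rho=0$, so that $\Delta=1/16$. Write $Q^\circ=Q^{\eta^\circ}$.

Each law with conditional distributions $Q^{\eta(x)}$ of this kind arises from the causal model. Let $U$ be a fair sign independent of $(Z,X)$, and let $P(A=1\mid Z,X,U)=\mu(Z)+U/8$. Given $(X,U)$, draw $Y(z,a)\in\{-1,1\}$ independently of $(A,Z)$, with mean $\beta a+\tau(z)+8\rho U$. Then the independence conditions, \eqref{eq:causal} and \eqref{eq:mom} all hold.

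Let $\phi_1,\phi_2,\dots$ be the Rademacher functions on $[0,1]$. Take two laws $Q_+$ and $Q_-$ with positive masses, their average $\bar Q$, and $w\in(0,1]$. For $x\le w$, let $P^{(j)}$ have conditional law $Q_\pm$ according to the sign of $\phi_j(x/w)$, and let $\bar P$ have conditional law $\bar Q$. For $x>w$, both have conditional law $Q^\circ$. Put $\ell=(Q_+-Q_-)/(2\bar Q)$, so that $|\ell|\le1$. The likelihood ratio of $P^{(j)}$ to $\bar P$ is $1+1\{x\le w\}\phi_j(x/w)\ell$. The $\phi_j$ are orthonormal and have mean zero, so
\begin{equation}\label{eq:chisq}
\chi^2\Big(\frac1J\sum_{j=1}^J(P^{(j)})^{\otimes n},\ \bar P^{\otimes n}\Big)=\frac{(1+w\bar Q\ell^2)^n-1}J.
\end{equation}
The total variation distance is at most half the square root of this quantity. We use Le Cam's bound in the following form. Suppose that $\gamma$ equals $\gamma_0$ on the components of one mixture and $\gamma_1$ on those of another, and that the mixtures are within $1/2$ in total variation. Then every estimator has mean squared error at least $(\gamma_1-\gamma_0)^2/16$ under some component.

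\subsubsection*{The term $n^{-1/2}$}

Compare the constant nuisance value $\eta^\circ$ with the one obtained by setting $\beta=c_0/\sqrt n$, and put both in the libraries. The $\chi^2$ divergence of the product laws is at most $(1+Cc_0^2/n)^n-1\le1$. The gap is $c_0/\sqrt n$.

\subsubsection*{The terms $T_{uv}$}

The placement of perturbations inside or outside the libraries in this part follows \citet{hu}. Fix $\{u,v\}\in\mathscr E$ with $r_u\le r_v$, and take $w=1$. Obtain $Q_\pm$ from $\eta^\circ$ by adding $\pm b_u$ to $u$ and $\pm b_v$ to $v$, where $0\le b_u,b_v\le c_0$. For $\mu$ and $\tau$ we change only the coordinate $z=1$. Then $\gamma(P^{(j)})=0$ and $\bar Q\ell^2\le C(b_u^2+b_v^2)$. The law $\bar Q$ has the same $\pi$ and $\mu$ as $Q^\circ$. From \eqref{eq:mom}, its conditional covariances are as follows.
\[
\begin{array}{c|cccc}
\{u,v\}&\{\rho,\pi\}&\{\pi,\beta\}&\{\beta,\mu\}&\{\mu,\tau\}\\\hline
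C_1&2b_ub_v&b_ub_v/2&b_ub_v/2&b_ub_v\\
C_0&-2b_ub_v&-3b_ub_v/8&0&0
\end{array}
\]
Hence $\gamma(\bar P)=16(C_1-C_0)\ge8b_ub_v$.

Each library contains the constant value of its component under $\bar P$. If we say that a component is \emph{listed}, its library also contains its $J$ versions under $P^{(1)},\dots,P^{(J)}$. Otherwise the library also contains its value in $\eta^\circ$. We use three choices:
\[
\begin{array}{ccc}
(b_u,b_v)/c_0&J&\text{listed components}\\\hline
(\bar e_u,\ \bar e_v)&2^n&\text{none}\\
(\min(\bar e_u,s_v),\ s_v)&r_v-1&v\\
(s_u,\ s_u)&r_u-1&u\text{ and }v
\end{array}
\]
In each row the library sizes and the error bounds are respected. Assumptions~\ref{as:law} and~\ref{as:lib} hold for small $c_0$, and $\omega=0$ because $c_0\le c/8$. In the first row \eqref{eq:chisq} is at most $1$ because $|\ell|\le1$. In the other two rows $n\bar Q\ell^2\le Cc_0^2\log(J+1)\le\log(J+1)$, so \eqref{eq:chisq} is again at most $1$.

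The three gaps are at least a constant times $\bar e_u\bar e_v$, $\min(\bar e_u,s_v)s_v$ and $s_u^2$. At the errors $\bar e$,
\[
T_{uv}\le2\bar e_u\bar e_v+\min(\bar e_u,s_v)s_v+s_u^2.
\]
If $\bar e_u\le s_v$, this follows from the first entry of the minimum in \eqref{eq:rate}. Otherwise it follows from the second entry and $s_u\le s_v<\bar e_u$. This completes the proof in the separated case.

\subsubsection*{The term $\Omega$}

Now let $I_0=I_1=[0,1]$. For $b\in\{0,c_0\}$, let $Q_+$ and $Q_-$ have $\mu=(1/4,1/2)$ and $\mu=(1/2,1/4)$ respectively. Let both have
\[
\pi=\frac12,\qquad\beta=b,\qquad\tau(0)=\tau(1)=-\frac{3b}8,\qquad\rho=-\frac{15b}{64}.
\]
Both have $|\Delta|=1/16$, so every $P^{(j)}$ satisfies Assumption~\ref{as:law}, and $\gamma(P^{(j)})=bw$. Since $Q^\eta$ is affine in $\mu$, their average is $Q^\eta$ with $\mu=(3/8,3/8)$. At this value both moments in \eqref{eq:mom} vanish. Hence $\bar P$ is the same for $b=0$ and $b=c_0$. It lies outside the model and serves only as an intermediate law. If \eqref{eq:chisq} is at most $1/4$ for both values of $b$, then the two mixtures are within $1/2$ in total variation. The gap between them is $c_0w$.

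The libraries for $\pi,\beta,\tau,\rho$ contain the versions for $b=0$ and $b=c_0$, which do not depend on $j$. We make two choices for $w$ and the library for $\mu$.

First, if $\bar\omega>0$, take $w=\bar\omega$, $J=2^{n+2}$ and the single candidate $\mu=(1/4,1/2)$. Then $\omega=w/2$ and $e_\mu^2=w/16\le\bar e_\mu^2$, and \eqref{eq:chisq} is at most $1/4$.

Second, take $w=s_\mu^2/4$ and $J=r_\mu$, and let the library consist of the $J$ propensities, which do not depend on $b$. Then $e_\mu=\omega=0$, and \eqref{eq:chisq} is at most $(r_\mu^{1/4}-1)/r_\mu\le1/4$.

The two gaps are $c_0\bar\omega$ and $c_0s_\mu^2/4$. \qed

\subsection*{Proof of Corollary~\ref{cor:inf}}

(i) Apply Theorem~\ref{thm:upper} and Markov's inequality in each fold, conditionally on its training data. Each selected estimate equals the fold mean of $\varphi(O;\eta_0)$ up to $o_p(n^{-1/2})$. Averaging over folds and applying the central limit theorem gives the limit law. By \eqref{eq:l2}, the mean squared difference between $\varphi(O_t;\tilde\eta_t)$ and $\varphi(O_t;\eta_0)$ is $o_p(1)$. So the two sample variances have the same limit $\sigma^2$.

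(ii) Constants in this part may also depend on the two moment bounds. Since $R\ge(\log2)/n$, we have $J=o(\sqrt n)$. Thus $m=\lfloor n/J\rfloor\to\infty$ and $m\ge n/(2J)$. Replacing $n$ by $m$ multiplies $R$ by at most $2J$. Write the error of the estimate from block $j$ as $M_j+B_j$. Here $B_j$ is the block average of $b_t$, and $M_j$ is the block average of
\[
\iota_t=\varphi(O_t;\tilde\eta_t)-b_t-\gamma.
\]
By \eqref{eq:avgbias} and \eqref{eq:h4}, $E(mB_j^2)\lesssim mJ^2R^2=o(1/J)$. Hence both $J^{-1/2}\sum_j\sqrt mB_j$ and $J^{-1}\sum_jmB_j^2$ are $o_p(1)$.

Since $E(\iota_t\mid\mathcal G_t)=\beta_0(X_t)-\gamma$, the $\iota_t$ are martingale differences for the filtration generated by the observations. They satisfy $|\iota_t|\lesssim1+|Y_t|$, so Burkholder's inequality gives $E(\sqrt mM_j)^4\lesssim1$. At a regular step, the coefficient of $Y_t$ in $\iota_t$ has absolute value at least $4|A_t-\tilde\mu_t(Z_t)|$. Moreover,
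\[
E[\{A_t-\tilde\mu_t(Z_t)\}^2\mid\mathcal G_t]\ge\sum_z\pi_0(z)V_z(\mu_0)\ge c^2.
\]
Conditioning on $(\mathcal G_t,A_t,Z_t)$ therefore gives $\Var(\sqrt mM_j)\gtrsim1-E\langle\chi\rangle$, where the average is over the block. The right side tends to $1$ by \eqref{eq:chi} and \eqref{eq:h4}.

For each $n$, the variables $\sqrt mM_j$ are thus independent and identically distributed, with mean zero, variance bounded away from zero and bounded fourth moment. Lyapunov's theorem applies to their sum. By Chebyshev's inequality, the ratio of their sample variance to their variance tends to $1$ in probability. Both claims follow. \qed

\subsection*{Proof of Proposition~\ref{prop:pseudo}}

Let $X$ be uniform on $[0,1]$ and let the conditional law be $Q^\circ$, so that $\gamma=0$. All candidates for $\mu$, $\beta$ and $\tau$ are exact. Write $\varepsilon=\varepsilon_n$ and put
\[
q_1=\varepsilon\phi_1,\qquad q_2=\phi_2,\qquad\rho_1=\varepsilon\phi_2,\qquad\rho_2=\phi_1+\varepsilon\phi_2.
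\]
Define $\pi_j\in(0,1)$ by $(\pi_j-1/2)/\{\pi_j(1-\pi_j)\}=q_j$. Then $|\pi_j-1/2|\le|q_j|/4$. For large $n$, Assumption~\ref{as:lib} holds, $\nu=O(\varepsilon)$ and $R=O(\varepsilon^2)=o(n^{-1/2})$. Theorem~\ref{thm:upper} gives the claim for $\hat\gamma_{\hat\alpha}$.

Let $\hat\gamma_{jk}$ be the estimate that uses $\pi_j$ and $\rho_k$. By Lemma~\ref{lem:bias}, its mean is $16E(q_j\rho_k)$. This is $0$ for $(j,k)=(1,1)$ and $16\varepsilon$ for the other three pairs. Each estimate is within $O_p(n^{-1/2})$ of its mean. The two pseudo-risks of $(j,k)$ are
\[
\max\{(\hat\gamma_{j1}-\hat\gamma_{j2})^2,(\hat\gamma_{1k}-\hat\gamma_{2k})^2\}\qquad\text{and}\qquad2(\hat\gamma_{j1}-\hat\gamma_{j2})^2+(\hat\gamma_{1k}-\hat\gamma_{2k})^2.
\]
Both are $O_p(1/n)$ at $(2,2)$, and at least $256\varepsilon^2\{1+o_p(1)\}$ at every other pair. Their population versions vanish only at $(2,2)$. So both oracles choose $(2,2)$, and both selectors do so with probability tending to one. Finally, $\hat\gamma_{22}=16\varepsilon\{1+o_p(1)\}$. \qed

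\end{document}
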